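# The Value of Aggressive Updates in Graph-based Selective Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A selective sampler classifies the nodes of a known graph one at a time and queries some of their labels. It is *conservative* if it changes its model only after a mistake. An update on a correctly predicted label is *aggressive*. Such updates have been advocated by comparing upper bounds for particular algorithms. In this paper, we ask how many mistakes $V$ aggressive updates can save when the best possible samplers are compared. We first show that any sampler with $M$ expected mistakes can be made conservative with $2M+V$ mistakes and twice the queries, and that the coefficient of $V$ is exactly right. We then determine the trade-off among mistakes per unit of cut size, queries and aggressive updates on every graph, within factors $O(\log^2 n)$. The answer is an explicit formula in the higher-order Cheeger constants, and a similar formula holds for samplers of bounded memory. Up to polylogarithmic factors, the largest gain from aggressive updating is a factor $\sqrt n$ on general graphs and $n^{1/4}$ on planar graphs of bounded degree, and there is no gain on trees of bounded degree.**

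***Keywords*—Online Learning, Selective Sampling, Graph Node Classification, Conservative Learning**

## I. Introduction

In online node classification, a learner knows a graph and predicts the labels of its nodes as they arrive. When every label is revealed, a deterministic mistake-bounded learner loses nothing by ignoring the rounds it predicts correctly [18]. In *selective sampling* the learner must also decide which labels to request, and a correct prediction may tell it where it can stop asking.

Yang, Zhao, Zheng and Li [22] built their algorithm AGS on the idea that correctly predicted labels should be used. Its mistake bound has the same form as that of their conservative algorithm CGS, minus the expected number $V$ of aggressive updates. This suggests that each such update saves one mistake. However, the other terms of the two bounds are sums over different sets of update rounds, so the comparison does not prove a saving. It also leaves open whether some other conservative algorithm could do equally well.

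We therefore treat $V$ as a resource. Let $\rho^*(Q,V)$ be the smallest number of mistakes per unit of cut size that can be guaranteed with $Q$ queries and $V$ aggressive updates. Let $\sigma_k$ be the largest ratio of size to boundary that $k$ disjoint node sets can all attain. Our main result (Theorem 4) is that, on every graph, $\rho^*(Q,V)$ is given by

$$\Gamma(Q,V)=1+\sigma_Q+\max_{V<k\le Q}\; k\cdot\min\Big\{1,\frac{\sigma_k}{Q}\Big\},\tag{1}$$

up to factors $O(\log^2 n)$ in the three resources.

The last term is the cost of having few aggressive updates. Suppose the graph has $k\gg V$ well-separated clusters. A sampler can record which clusters it has checked, but it must then make about $k$ mistakes to create the records. Alternatively, it can keep checking them all, and then it notices a wrongly predicted cluster only after about $k\sigma_k/Q$ mistakes per boundary edge. We prove that the better of these two options is essentially optimal.

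We also show that the exchange rate suggested by [22] is the true extremal one. Every aggressive update can be replaced by one mistake, at the price of doubling the original mistakes and queries (Theorem 2). Conversely, there are graphs on which $\rho^*(2m,V)=m-V\pm O(1)$ for all $0\le V\le m$. On graphs of the same family, AGS itself beats every conservative sampler by a factor $\Omega(\sqrt n)$ (Theorem 5).

Section II reviews earlier work, and Section III defines the model. Section IV gives the algorithms and the matching lower bound. Section V applies them to particular graphs, and Section VI concludes. Two proofs are deferred to the Appendix.

## II. Related Work

**Vector-based Setting:** Randomized querying goes back to label efficient prediction [11], [4], from which we take the device of weighting a queried round by its inverse query probability. Margin-based samplers were analyzed in [3]. Crammer [6] added forced queries and updates at small margins, and is the closest predecessor of [22]. Trade-offs between mistakes and queries for general classes appear in [10], [21], without a budget on updates. Bounded memory is studied in [13] for active learning with enriched queries, and the number of state changes is studied in [14] for frequency estimation in streams.

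**Graph-based Setting:** Conservative spectral samplers were given in [8], [22], and an aggressive one in [22]. These papers prove upper bounds only. In the offline problem of Guillory and Bilmes [9], the learner chooses the labeled set freely, and its error is also measured per unit of cut size. That problem is solved up to constants on trees [2]. On general graphs it has been approximated with extra labels [5] and, most recently, within the budget by means of tree cut sparsifiers [15]. The term $\sigma_Q$ in (1) is an isoperimetric quantity of the kind used there. Our subject is the dependence on $V$, which has no offline counterpart and for which we know of no earlier characterization on any nontrivial family of graphs.

Our proofs use four known tools: nearest neighbor prediction on a line [12], Räcke's passage from metric embeddings to cut decompositions [20], [7], Morris counters [19], and the chain-rule argument for augmented indexing (see [1]).

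## III. Problem Setting

### A. Notations

The graph has node set $[n]=\{1,\dots,n\}$, $n\ge2$, and symmetric weights $w_{uv}\ge0$. We write $\partial S$ for the total weight of the edges leaving $S$, and assume that $\partial S\ge1$ for every nonempty proper subset $S$. This holds for every connected unweighted graph, and for every connected weighted graph after scaling. The *cut size* of a labeling $y\in\{\pm1\}^n$ is $\Phi(y)=\partial\{v:y_v=-1\}$.

For $k\le n$, let

$$\sigma_k=\max_{S_1,\dots,S_k}\ \min_{i}\frac{|S_i|}{\partial S_i},$$

where the $S_i$ are disjoint nonempty proper subsets. This is the reciprocal of the $k$-way expansion constant [16], with sets measured by cardinality. We put $\sigma_k=0$ for $k>n$. The sequence is nonincreasing, and $k\sigma_k\le n$.

A set $S$ *splits* $X$ if it contains some but not all of $X$. An empty maximum is $0$, and $J=\lceil\log_2n\rceil$.

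### B. Samplers and Their Rates

A *stream* is a sequence of distinct nodes. The stream and the labeling are arbitrary, are fixed in advance, and are unknown to the learner.

**Definition 1.** *A sampler has a random seed $\omega$ and a state $z$. When node $v$ arrives, its prediction and its decision to query are functions of $(\omega,z,v)$. After a query it may replace $z$ by a function of $(\omega,z,v,y_v)$. A change of state is an update, and the update is aggressive if the prediction was correct.*

The seed can hold independent coins for every node, and there is no limit on computation or on the size of the state. CGS and AGS are samplers in this sense. Mistakes are counted in all rounds, whether queried or not.

**Definition 2.** *A sampler has rate $\rho$ if its expected number of mistakes is at most $\rho(1+\Phi(y))$ for every stream and labeling $y$. It is a $(\rho,Q,V)$-sampler if, in addition, it always makes at most $Q$ queries and $V$ aggressive updates in expectation. For integers $Q\ge1$ and $V\ge0$, $\rho^*(Q,V)$ is the infimum of such $\rho$.*

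Thus $\rho^*(Q,0)$ is the optimum for conservative samplers, and $\rho^*(Q,Q)$ is the optimum with no limit on aggressive updates.

We also consider *free* samplers, which may change state in any round. A free sampler has *memory* $B$ if its state is written in a prefix-free code whose expected length, after any stream, is at most $B(1+\Phi(y))$ bits. The seed is not counted.

## IV. Algorithms

We begin with two tools for online prediction and a lower bound for selective sampling. We then treat the conservative and aggressive settings, and finally low rank and bounded memory.

### A. Online Learning on Graph

Place the nodes at positions $1,\dots,n$ of a line, in any order. A *list* is a set of labeled nodes. It predicts the label of $v$ by that of its nearest member, and predicts $+1$ if it is empty. A *change* is a pair of consecutive members with different labels. The following is the argument of [12].

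**Lemma 1.** *Suppose a list starts with one node and grows only by inserting nodes that it predicts wrongly. If the final list has $c$ changes, there are at most $c(J+1)$ insertions.*

*Proof:* Mark a point strictly inside each final change. Its *gap* is the distance between the nearest current members on its two sides, and is infinite if one side is empty. When $v$ is inserted with nearest member $u$, some marked point lies between them. The gap of that point becomes $|u-v|$, which is less than $n$ and at most half its previous value. Gaps never increase and are at least $1$, so this happens at most $J+1$ times for each point. ■

A *cluster tree* is a sequence of successively finer partitions $\mathcal P_0,\dots,\mathcal P_{J+1}$, from $\{[n]\}$ to the singletons. Its *clusters* are the distinct parts other than $[n]$. The *level* of a cluster is the first index at which it occurs, and its *parent* is the part containing it at the preceding index. Any two clusters are nested or disjoint.

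A cluster is *flipped* if its least node and the least node of its parent have different labels. Let $F(y)$ be the set of flipped clusters. Then $y_v=y_1$ exactly when $v$ lies in an even number of them. We order the line so that every cluster is an interval. Each change in a list $X$ then straddles an end of a flipped cluster, and so

$$\#\{\text{changes in }X\}\le2\,\#\{S\in F(y):S\text{ splits }X\}.\tag{2}$$

Put $b(S)=\min\{\partial S,|S|\}\ge1$. We need the following bounded-depth form of Räcke's theorem [20].

**Lemma 2.** *There is a distribution over cluster trees such that, for every $y$,*

$$\mathbb E\sum_{S\in F(y)}b(S)\le O(\log n)\,\Phi(y).$$

The proof is in Appendix A.

### B. Selective Sampling on Graph

Let $y^S$ be the labeling that is $-1$ exactly on $S$. Our first bound does not involve updates.

**Lemma 3.** *A sampler, free or not, with rate $\rho$ and at most $Q$ expected queries satisfies $\rho\ge1/2$ and $\sigma_{2Q}\le6\rho$.*

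*Proof:* The first prediction is wrong with probability at least $1/2$ under one of the two constant labelings, so $\rho\ge1/2$.

If $2Q\le n$, present the sets attaining $\sigma_{2Q}$ with all labels $+1$. One of them, $S$, receives no query with probability at least $1/2$. On that event the run under $y^S$ is identical, and each node of $S$ is a mistake in one of the two runs. Hence $|S|/2\le\rho+\rho(1+\partial S)\le3\rho\,\partial S$. ■

The next theorem shows that a sampler which cannot remember $k$ clusters must keep querying them.

**Theorem 1.** *Consider a sampler with rate $\rho$ and at most $Q$ expected queries, where $Q\ge1$. Let $k\ge2$ satisfy $\sigma_k\ge18\rho$. Then*

$$k\sigma_k\le243\,\rho\,Q$$

*in each of the following cases:*

*(a) it is a $(\rho,Q,V)$-sampler and $k\ge192(V+\rho)$;*

*(b) it is a free sampler with memory $B$ and $k\ge96B$.*

*Proof:* **The stream.** Let $m=\lfloor k/2\rfloor\ge k/3$. Arrange $2m$ of the sets attaining $\sigma_k$ into pairs $(S_{i,0},S_{i,1})$, $i\le m$. Put

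$$T=\Big\lfloor\frac{\sigma_k}{18\rho}\Big\rfloor\ge\frac{\sigma_k}{36\rho},\qquad D(S)=\lceil16\rho\,\partial S\rceil\le18\rho\,\partial S,$$

where the last step uses $\rho\,\partial S\ge1/2$. Each of the sets $S$ contains $T$ disjoint blocks of $D(S)$ nodes.

Draw $x\in\{0,1\}^m$ uniformly. The stream has $T$ passes of $m$ slots each, and slot $(j,i)$ presents block $j$ of $S_{i,x_i}$. All labels are $+1$. Let $Z_j$ be the state at the start of pass $j$.

**The state has small entropy.** In case (b), the Shannon entropy satisfies $H(Z_j\mid\omega)\le B$. We show that the same holds in case (a) with $B=2(V+\rho)$.

Fix $\omega$ and simulate the run, reading bits of $x$ only when needed. At slot $(j,i)$ with $x_i$ unread, move on if neither candidate block would cause an update from the current state. Otherwise read $x_i$. This is a decision tree whose leaf determines every $Z_j$, and the entropy of the leaf equals the expected number of bits read. A newly read bit is uniform, so it leads to an update in its slot with probability at least $1/2$. Every update is aggressive or follows a mistake, so at most $V+\rho$ updates are expected. Averaging over $\omega$ gives the claim. In both cases $m\ge32B$.

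**Alarms.** Consider the state reached just before slot $(j,i)$, and feed it block $j$ of $S_{i,c}$ with labels $+1$. Let $\alpha_{j,i,c}=1$ if the sampler then makes a query or predicts $-1$ on at least half of the block, and let $\alpha_{j,i,c}=0$ otherwise.

In the actual run, an alarm without a query costs at least $8\rho$ mistakes, and at most $\rho$ mistakes are expected. Therefore

$$\sum_{j,i}\mathbb E\,\alpha_{j,i,x_i}\le Q+\tfrac18.\tag{3}$$

Now fix $x,j,i$ and let $S=S_{i,1-x_i}$. Consider the stream that agrees with ours before slot $(j,i)$ and ends with block $j$ of $S$, labeled by $y^S$. No earlier node is in $S$. If $\alpha_{j,i,1-x_i}=0$, the sampler never sees a negative label and makes more than $8\rho\,\partial S$ mistakes. Its expected number of mistakes is at most $2\rho\,\partial S$, so

$$\mathbb E\,\alpha_{j,i,1-x_i}\ge\tfrac34.\tag{4}$$

**Comparing the two alarms.** Fix $j$. Both $\alpha_{j,i,0}$ and $\alpha_{j,i,1}$ are functions of $W_i=(\omega,Z_j,x_1,\dots,x_{i-1})$. With $p_i=\Pr[x_i=1\mid W_i]$, Pinsker's and Jensen's inequalities give

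$$\mathbb E[\alpha_{j,i,1-x_i}-\alpha_{j,i,x_i}]\le\mathbb E|2p_i-1|\le\sqrt{2I(x_i;W_i)}.$$

By independence and the chain rule, $\sum_iI(x_i;W_i)=I(x;Z_j\mid\omega)\le B$. The right-hand sides therefore sum to at most $\sqrt{2mB}\le m/4$. With (4), this gives $\sum_i\mathbb E\,\alpha_{j,i,x_i}\ge m/2$. Summing over $j$ and using (3),

$$\tfrac98Q\ge Q+\tfrac18\ge\frac{Tm}{2}\ge\frac{k\sigma_k}{216\rho}.\qquad■$$

**Remark.** *Some conservative algorithms use a query threshold that depends on the round number. A clock changes little. Given $\omega$, the state and the clock in the run above are determined by the current time and by the times and nodes of the updates. The proof therefore applies with $B=O((V+\rho)\log n)$.*

### C. Conservative Setting

A conservative sampler can record a label by first guessing it wrongly. Algorithm 1 uses this to simulate an arbitrary sampler $\mathcal A$. Call a round *hot* if $\mathcal A$, in its current state, would query and would update if its prediction were correct. This can be decided before the label is seen.

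> **Algorithm 1** Conservative Simulation of $\mathcal A$
>
> **Initialize:** the seed and state of $\mathcal A$, and independent uniform signs $\xi_v$.
>
> **For** each arriving node $v$:
> 1. Predict $\xi_v$ if the round is hot. Otherwise predict as $\mathcal A$ does.
> 2. Query $y_v$ if $\mathcal A$ would.
> 3. If $y_v$ was queried and $y_v\ne\xi_v$, perform the state transition of $\mathcal A$.

**Theorem 2.** *Fix $y$. Suppose that on every stream $\mathcal A$ makes at most $M$ mistakes, $Q$ queries and $V$ aggressive updates in expectation. Then Algorithm 1 is conservative and makes at most $2M+V$ mistakes and $2Q$ queries in expectation. In particular,*

$$\rho^*(2Q,0)\le2\rho^*(Q,V)+V.$$

*Proof:* In a hot round an update requires $y_v\ne\xi_v$, which is a mistake. In any other round the two algorithms predict alike, and $\mathcal A$ updates only after a mistake. So Algorithm 1 is conservative.

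Call $v$ *kept* if $\xi_v\ne y_v$. The kept nodes form a random substream that is independent of the seed of $\mathcal A$, and the simulated state is that of $\mathcal A$ run on this substream. The bounds $M,Q,V$ apply to that run.

Each node is kept with probability $1/2$, independently of the past and of the seed of $\mathcal A$. Hence the expected number of queries is twice that on the substream. The same holds for mistakes in rounds that are not hot. In a hot round, Algorithm 1 errs exactly when the node is kept, and each kept hot round is either a mistake or an aggressive update of $\mathcal A$. Adding the two kinds of rounds gives at most $2M+V$. ■

**Remark.** *The proof does not use the graph, so the simulation applies to any class of labelings. Theorem 5 shows that the coefficient of $V$ cannot be reduced.*

### D. Aggressive Setting

We now give a sampler that spends its aggressive updates on the clusters that would be most expensive to keep checking. We call it BGS, for Budgeted Graph-based Selective Sampling. It takes a real $\rho\ge1$ and an integer $a\ge1$, and does not need to know the cut size.

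Draw a cluster tree from Lemma 2. A cluster is *heavy* if $|S|\ge\rho\,\partial S$, and *light* otherwise. On each level, the $a$ heavy clusters with the largest ratios $|S|/\partial S$ are *top* (all of them, if there are fewer than $a$). The other heavy clusters are *watched*.

Two nodes lie in the same *region* if they belong to the same top clusters. A region is determined by the smallest top cluster containing it, if there is one, so there are at most $a(J+1)+1$ regions. For each node, put

$$\ell(v)=\min\{\lfloor\log_2(\rho\,\partial S)\rfloor:\ S\text{ is watched},\ v\in S\},$$

with $\ell(v)=J$ if no watched cluster contains $v$. Then $0\le\ell(v)\le J$.

Each region $R$ has a counter $c_R$ and lists $X_{R,1},\dots,X_{R,J}$. All regions share one further list $X_{R,0}=X_0$. The counter lowers the query probability as the region is explored, while $\ell(v)$ limits how far it can fall at $v$.

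> **Algorithm 2** BGS: Budgeted Graph-based Selective Sampling
>
> **Input:** the graph, $\rho$ and $a$.
>
> **Initialize:** draw the cluster tree, set all counters to $0$, and make all lists empty.
>
> **For** each arriving node $v$, in region $R$:
> 1. Set $e=\min\{c_R,\ell(v)\}$ and predict with $X_{R,e}$.
> 2. Query $y_v$ with probability $2^{-e}$.
> 3. If $y_v$ was queried and the prediction was wrong, insert $v$ into $X_{R,e}$.
> 4. If $y_v$ was queried and $c_R<\ell(v)$, set $X_{R,e+1}=\{v\}$ and $c_R=e+1$.

**Theorem 3.** *BGS makes at most $1+O(\rho\log^2n)\,\Phi(y)$ mistakes in expectation and $O(a\log^2n)$ aggressive updates. Its expected number of queries is at most*

$$O(a\log^2n)+\frac{2(J+1)}{\rho}\sum_{k>a:\ \sigma_k\ge\rho}\sigma_k.\tag{5}$$

*Proof:* Fix the tree. Aggressive updates occur only in step 4, which is executed at most $J$ times per region. This proves the bound on updates, and it also bounds the number of queries made when $c_R<\ell(v)$.

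The expected number of other queries is at most

$$\sum_v2^{-\ell(v)}\le1+\sum_{S\text{ watched}}\frac{2|S|}{\rho\,\partial S}.$$

The clusters of one level are disjoint, so the $k$-th largest ratio among them is at most $\sigma_k$. A watched cluster has rank $k>a$ and ratio at least $\rho$. Summing over the $J+1$ levels gives (5).

To count mistakes, give the list $X_{R,e}$ weight $2^e$. A mistake made with this list leads to an insertion in step 3 with conditional probability $2^{-e}$. The expected number of mistakes therefore equals the expected weighted number of insertions in step 3.

Every list with $e\ge1$ receives its first node in step 4, before it is used. The first insertion into $X_0$ has weight $1$. Let $U(S)$ be the total weight of the final lists with $e\ge1$ that $S$ splits. Lemma 1 and (2) give

$$\mathbb E[\text{mistakes}]\le1+2(J+1)\sum_{S\in F(y)}\big(1+\mathbb E\,U(S)\big).\tag{6}$$

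We claim that $\mathbb E\,U(S)\le3\rho\,b(S)$. Note that for $e\ge1$, every $v\in X_{R,e}$ satisfies $v\in R$ and $\ell(v)\ge e$.

*Top clusters.* A top cluster splits no region, so $U(S)=0$.

*Watched clusters.* Suppose $S$ splits a region $R$. A top cluster containing $R$ meets $S$ and is not contained in $S$, so it contains $S$. Conversely, a top cluster containing $S$ meets $R$, so it contains $R$. Thus $S$ determines $R$, and $S$ splits lists of at most one region. If $S$ meets $X_{R,e}$, then $2^e\le\rho\,\partial S$ by the definition of $\ell$. Summing over $e$ gives $U(S)\le2\rho\,\partial S=2\rho\,b(S)$.

*Light clusters.* A node handled with exponent $e$ is queried with probability $2^{-e}$. It then enters lists of total weight at most $2^e+2^{e+1}$. Hence $\mathbb E\,U(S)\le3|S|\le3\rho\,b(S)$.

The claim follows. The right side of (6) is thus at most $1+8(J+1)\rho\sum_{S\in F(y)}b(S)$. Averaging over the tree with Lemma 2 completes the proof. ■

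We can now determine the trade-off. Recall $\Gamma$ from (1).

**Theorem 4.** *There is an integer $\kappa=O(\log^2n)$, depending only on $n$, such that for every graph and all integers $Q\ge1$ and $V\ge0$,*

$$\rho^*(\kappa Q,\kappa V)\le\kappa\,\Gamma(Q,V)\qquad\text{and}\qquad\Gamma(400Q,400V)\le400\,\rho^*(Q,V).$$

*Proof:* For the first inequality, run BGS with $\rho=\Gamma(Q,V)$ and $a=\min\{Q,\max\{V,\lceil\rho\rceil\}\}$. Since $\sigma_Q<\rho$, only indices $a<k\le\min\{Q,n\}$ occur in (5). Such an index satisfies $k>V$ and $k>\rho$. Then $k\min\{1,\sigma_k/Q\}\le\rho<k$, which forces $\sigma_k\le\rho Q/k$. The sum in (5) is therefore at most $\rho Q(1+\ln n)$. So BGS has rate $O(\rho\log^2n)$ and makes $O(Q\log^2n)$ queries.

If $V\ge\rho$, then $a\le V$ and we are done. Otherwise $a\le2\rho$, and Theorem 2 removes all aggressive updates while keeping the rate $O(\rho\log^2n)$.

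For the second inequality, take any $(\rho,Q,V)$-sampler. Lemma 3 gives $1+\sigma_{400Q}\le8\rho$. Consider the term $\min\{k,k\sigma_k/(400Q)\}$ for $400V<k\le400Q$. If $k\le384\rho$ or $\sigma_k<18\rho$, it is at most $384\rho$. Otherwise $k\ge192(V+\rho)$, and Theorem 1(a) shows that it is at most $\rho$. Hence $\Gamma(400Q,400V)\le392\rho$. ■

**Remark.** *For $V=0$ both inequalities concern conservative samplers, so the theorem characterizes them on every graph. Some logarithmic loss is unavoidable. On a path $\Gamma(n,n)=O(1)$, while a random threshold presented in binary search order forces $\Omega(\log n)$ mistakes even when all labels are revealed.*

### E. Low Rank and Bounded Memory

The algorithms of [22] also limit what they remember in a second way: they keep only a $d\times d$ matrix and a vector. With $\beta$ bits per entry, such a sampler has memory $O(d^2\beta)$, whatever its features and update rule are. Let $\rho_{\rm mem}(Q,B)$ be the best rate of a free sampler with $Q$ expected queries and memory $B$, and put

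$$\Gamma_{\rm mem}(Q,B)=1+\sigma_Q+\max_{B<k\le Q}\frac{k\sigma_k}{Q}.$$

**Corollary 1.** *For a suitable $\kappa=O(\log^2n)$ and all integers $Q,B\ge1$,*

$$\rho_{\rm mem}(\kappa Q,\kappa^2B)\le\kappa\,\Gamma_{\rm mem}(Q,B)\qquad\text{and}\qquad\Gamma_{\rm mem}(400Q,96B)\le26\,\rho_{\rm mem}(Q,B).$$

*Proof:* For the second inequality, Lemma 3 bounds the first two terms by $8\rho$. Each term of the maximum is at most $18\rho$, either because $\sigma_k<18\rho$ or by Theorem 1(b).

For the first, run BGS with $\rho=\Gamma_{\rm mem}(Q,B)$ and $a=\min\{B,Q\}$. Mistakes and queries are bounded as in Theorem 4. The state is determined by the lists. Step 4 creates $O(a\log^2n)$ entries. Every cluster splits at most one region, and hence at most $J+1$ lists. By Lemmas 1 and 2 and (2), step 3 creates $1+O(\log^3n)\Phi(y)$ entries in expectation. Each entry takes $O(\log n)$ bits. ■

**Discussion.** The two formulas differ only in the cap $\min\{1,\cdot\}$. A conservative sampler thus behaves like a sampler of bounded memory that can obtain more memory by making mistakes.

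## V. Case Studies

We evaluate the trade-off analytically, first on a clustered graph and then on three classes of graphs.

### A. Study on the Exchange Rate

For $m,s\ge2$, let $G_{m,s}$ consist of $m$ groups of $s$ nodes, so that $n=ms$. Two nodes are joined with weight $1$ if they are in the same group, and with weight $\varepsilon=1/(s^2(m-1))$ otherwise. Each group has boundary $1$, and every cut has weight at least $1$.

**Theorem 5.** *(a) Fix $m$, $Q\ge2m$ and $0\le V\le m$. On $G_{m,s}$, as $s\to\infty$,*

$$m-V-o(1)\le\rho^*(Q,V)\le\max\{7,\ m-V+1\}.$$

*(b) With suitable parameters, AGS is a $(7,m+1,m+1)$-sampler on $G_{m,s}$. For $s=m$, every conservative sampler with $O(m)$ queries has rate $\Omega(\sqrt n)$.*

*Proof:* Write $\Phi=\Phi(y)$. Suppose $g$ groups carry both labels, and let $c_1\le c_2$ count the constant groups of the two signs. Then

$$\Phi\ge g(s-1)+\frac{c_1c_2}{m-1}.$$

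If $g\le m/3$ then $c_2\ge m/3$, and otherwise $c_1<g$. In either case $g+c_1\le3\Phi$. So all but $3\Phi$ groups are constant with a common label.

For the upper bound in (a), store one label per group and predict it for the rest of that group. These predictions cause at most $g(s-1)\le\Phi$ mistakes. The stored labels are obtained in two ways.

- In $V$ fixed groups, query and store the first node, predicting it by the majority of the labels previously stored in this way. At most $3\Phi$ of these labels differ from the common one. The majority rule therefore errs at most $3\Phi$ times on them and at most $3\Phi+1$ times on the others.
- In each other group, predict by a fair coin and query until the first mistake, then store that label. This costs at most one mistake and two expected queries.

The total is at most $m-V+1+7\Phi$ mistakes, with at most $2m$ expected queries.

For the lower bound, take a $(\rho,Q,V)$-sampler. We may assume $\rho\le m$. Put $D=\lfloor\sqrt s\rfloor$. Present $D$ blocks of $D$ nodes from each group, group by group, with all labels $+1$. Call a block *noticed* if, in the state held just before its group, some node of the block would be queried or predicted $-1$.

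If instead that block opens its group and the group is negative, an unnoticed block costs $D$ mistakes. The cut size is then $1$, so each block is unnoticed with probability at most $2\rho/D$.

In the actual run, the expected number of groups containing an update is at most $V+\rho$. In all other groups, each noticed block contains a query or a mistake. Hence

$$mD\,(1-2\rho/D)\le D(V+\rho)+Q+\rho.$$

Dividing by $D$ gives $\rho\ge m-V-o(1)$.

The claim about AGS is proved in Appendix B. The last claim is Theorem 1(a) with $k=m$, $\sigma_m\ge m$ and $V=0$. ■

### B. Study on Graph Classes

The largest possible gain depends on how easily clusters can be cut into smaller ones.

**Corollary 2.** *For every $Q$ there is $Q'=O(Q\log^2n)$ such that*

$$\rho^*(Q',0)\le O(g(n)\log^2n)\,\rho^*(Q,Q),$$

*with $g$ as in Table I. The exponents cannot be reduced, even if $Q'/Q$ is allowed to be any fixed power of $\log n$.*

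TABLE I. Largest gain from aggressive updating

| Graph class | $g(n)$ |
|---|---|
| All graphs | $n^{1/2}$ |
| Unweighted planar graphs of bounded degree | $n^{1/4}$ |
| Unweighted trees of bounded degree | $1$ |

*Proof:* Let $q=400Q$. By Theorem 4, it suffices to bound each term $t=\min\{k,x\}$ of $\Gamma(q,0)$ by $O(g(n))(1+\sigma_q)$, where $k\le q$ and $x=k\sigma_k/q$. We have $t^2\le kx\le k\sigma_k\le n$, which settles the first row.

For the other rows we may assume $x\ge2$. Put $\eta=1/2$ for planar graphs and $\eta=1$ for trees. Under bounded degree, any node set $S$ can be divided into pieces of at most $x/2$ nodes by deleting $O(|S|/x^\eta)$ edges inside it. This follows from [17] for planar graphs, and from repeatedly removing subtrees for forests.

Divide the $k$ sets attaining $\sigma_k$ in this way. Their total size $N$ is at least $k\sigma_k=qx$. Since $\sigma_k\ge x$, the boundaries of the pieces sum to $O(N/x^\eta)+N/\sigma_k=O(N/x^\eta)$. For a small constant $c$, the pieces with ratio below $cx^\eta$ therefore cover at most $N/2$ nodes. At least $(N/2)/(x/2)\ge q$ pieces remain, so $\sigma_q\ge cx^\eta$. Thus

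$$t\le t^{1-\eta}x^\eta\le n^{(1-\eta)/2}\,\sigma_q/c.$$

For sharpness, take $m$ copies of a connected $m$-node graph with edge expansion $\varphi$, and join consecutive copies by single edges. Then $n=m^2$ and $\sigma_m\ge m/2$. Among any $m+1$ disjoint sets, one contains at most half of every copy, so $\sigma_{m+1}\le1/\varphi$.

For $Q=\kappa(m+1)$, Theorem 4 gives $\rho^*(Q,Q)\le\kappa(1+1/\varphi)$. Theorem 1(a) gives $\rho^*(Q',0)=\Omega(\min\{m,m^2/Q'\})$. A bounded-degree expander has $\varphi=\Omega(1)$ and yields the exponent $1/2$. A square grid has $\varphi=\Omega(m^{-1/2})$ and yields $1/4$. ■

## VI. Conclusion

We have determined how mistakes, queries and aggressive updates trade off on every graph, up to logarithmic factors. Apart from a doubling of mistakes and queries, an aggressive update is worth at most one mistake, and on some graphs it is worth exactly that. The resulting gain can be polynomial in the number of nodes, and AGS attains it on a clustered graph.

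Our results concern streams fixed in advance and mistake bounds that are linear in the cut size. We have not analyzed the time needed to draw the cluster tree. The exact logarithmic factors, and the trade-off under random arrival order, remain open.

## Appendix

### A. Proof of Lemma 2

*Proof:* We follow the duality argument of [20] and use the theorem of [7] in the following form. For every pseudometric $\delta$ on $n$ points with diameter at most $1$, there are random successively finer partitions $\mathcal P_0=\{[n]\},\mathcal P_1,\dots$ such that the parts of $\mathcal P_i$ have diameter at most $2^{-i}$ and, for all $u,v$,

$$\sum_{i\ge1}2^{-i}\Pr[\mathcal P_i\text{ separates }u,v]\le O(\log n)\,\delta(u,v).$$

A constant labeling has no flipped clusters. Consider the finite game in which one player picks a cluster tree, the other picks a nonconstant $y$, and the first pays $\sum_{S\in F(y)}b(S)/\Phi(y)$. By the minimax theorem, it suffices to answer each distribution $\pi$ over labelings with expected payment $O(\log n)$.

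Define the pseudometric

$$\delta(u,v)=\mathbb E_{y\sim\pi}\big[\mathbf 1\{y_u\ne y_v\}/\Phi(y)\big].$$

It satisfies $\delta\le1$ and $\sum_{\{u,v\}}w_{uv}\delta(u,v)=1$. Take the partitions $\mathcal P_0,\dots,\mathcal P_J$ above and append the singletons.

Averaged over $\pi$, a cluster $S$ of level $i$ contributes $b(S)$ times a distance within its parent, which is at most $2^{1-i}b(S)$. Use $b(S)\le\partial S$ for $i\le J$, and $b(S)=1$ on the last level. The expected payment is at most

$$4\sum_{\{u,v\}}w_{uv}\sum_{i=1}^J2^{-i}\Pr[\mathcal P_i\text{ separates }u,v]+n2^{-J}=O(\log n).\qquad■$$

### B. Proof of the Claim on AGS in Theorem 5

*Proof:* We first recall AGS [22]. A node is represented by its coordinates $\mathbf x$ in the $d$ lowest Laplacian eigenvectors, whose eigenvalues form the diagonal matrix $\boldsymbol\Lambda_d$. The state is

$$\mathbf A=\mu\boldsymbol\Lambda_d+(1+\gamma)\sum\mathbf x\mathbf x^\top,\qquad\mathbf b=\sum y\,\mathbf x,$$

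with sums over the updates so far. For a new node, put

$$\mathbf A'=\mathbf A+(1+\gamma)\mathbf x\mathbf x^\top,\qquad p=\mathbf x^\top\mathbf A'^{-1}\mathbf b,\qquad\Theta=|p|-\tfrac12\mathbf x^\top\mathbf A'^{-1}\mathbf x.$$

AGS predicts the sign of $p$. If $\Theta\le0$, it queries and updates. Otherwise it makes a *random query* with probability $h/(h+\Theta)$, and updates if that query reveals a mistake.

We choose $d=m$, $\gamma=1$, $\mu=2(m-1)/(5m)$ and $h=1/(24n^2)$.

The Laplacian of $G_{m,s}$ has eigenvalues $0$ and $\varepsilon n$ on the functions that are constant on groups. It has the larger eigenvalue $(1-\varepsilon)s+\varepsilon n$ on their orthogonal complement. The features therefore span exactly the functions constant on groups. Since $p$ and $\Theta$ do not depend on the coordinates, we may represent a node of group $i$ by $\mathbf e_i\in\mathbb R^m$. The term $\mu\boldsymbol\Lambda_d$ then becomes $\frac25(\mathbf I-\mathbf 1\mathbf 1^\top/m)$.

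In the first round $p=0$ and $\Theta<0$, so AGS queries and updates. Suppose next that it has made exactly one update in each group of a nonempty set $I$, and no others. Let these labels be $y_i$, with mean $\bar y$. Then $\mathbf A=2\mathbf H$, where

$$\mathbf H=\tfrac15(\mathbf I-\mathbf 1\mathbf 1^\top/m)+\sum_{i\in I}\mathbf e_i\mathbf e_i^\top.$$

For a node of group $i$, put $f=\mathbf e_i^\top\mathbf H^{-1}\mathbf b$ and $r=\mathbf e_i^\top\mathbf H^{-1}\mathbf e_i$. The Sherman–Morrison formula gives

$$p=\frac{f}{2(1+r)},\qquad\Theta=\frac{|f|-r/2}{2(1+r)}.$$

Solving the two linear systems yields

$$(f,r)=\Big(\bar y,\ 5+\frac6{|I|}\Big)\ \text{ if }i\notin I,\qquad(f,r)=\Big(\frac{5y_i+\bar y}{6},\ \frac{5+1/|I|}{6}\Big)\ \text{ if }i\in I.$$

If $i\notin I$, then $\Theta<0$. AGS predicts by the majority of the stored labels, queries and updates. If $i\in I$, then $|f|\ge2/3$ and $r\le1$. AGS predicts $y_i$, and $\Theta\ge1/24$.

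The probability that a random query ever occurs is therefore at most $24hn=1/n$, and this event adds at most $1$ to each expected count. Outside it, AGS acts as the sampler of Theorem 5(a) with $V=m$. It thus makes at most $2+7\Phi(y)$ mistakes, $m+1$ queries and $m+1$ updates in expectation. ■
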